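# Constructing a Hermitian Matrix from Its Diagonal Entries, Its Eigenvalues and a Staircase of Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a Hermitian matrix can have prescribed diagonal entries, eigenvalues and off-diagonal zeros. We answer this completely when the zeros fill a staircase region around the diagonal and the diagonal entries decrease along the staircase. Solvability is then equivalent to an explicit finite system of linear inequalities, the same for real and complex matrices. The Schur-Horn theorem and the block diagonal form of Klyachko's theorem are special cases. For distinct diagonal entries these are, up to renumbering, the only data for which every principal subproblem has a convex set of spectra. The proof uses an isospectral gradient flow which, when the decrease is strict, converges to a least squares solution from almost every starting point. For partitions, the same inequalities describe the asymptotic Schur support of Catalan functions.

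**Key words.** Schur-Horn theorem, structured inverse eigenvalue problem, zero pattern, Horn inequalities, projected gradient, Catalan function.

**AMS(MOS) subject classifications.** 15A29, 15A42, 65F18, 05E05.

## 1. Introduction.

The Schur-Horn theorem [9] decides which diagonals and spectra can belong to one Hermitian matrix. We always list eigenvalues in decreasing order, and we write $v(I)=\sum_{i\in I}v_i$ for a vector $v$ and an index set $I$.

THEOREM 1.1. *(Schur-Horn Theorem) Let $a,\lambda\in\mathbb R^n$ have the same sum. A Hermitian matrix with diagonal $a$ and eigenvalues $\lambda$ exists if and only if $a(I)\le\lambda_1+\dots+\lambda_{|I|}$ for every $I$. The matrix can be taken to be real.*

Chu [5] proposed a gradient flow for computing such a matrix. He also observed that a solution may cease to exist once some entries are required to vanish, and he asked what further conditions make a structured problem solvable. We answer this question for a large class of structures, and show that the class is maximal in a natural sense.

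A *pattern* is a simple graph $\Gamma$ on $\{1,\dots,n\}$. Its edges, written $i\sim j$, mark the entries that must vanish. Over $\mathbb R$ or $\mathbb C$, define

$$\mathcal T(a):=\{T=T^* \mid t_{ii}=a_i,\ t_{ij}=0\text{ for } i\sim j\},\qquad \mathcal M(\Lambda):=\{Q\Lambda Q^*\mid Q^*=Q^{-1}\},$$

where $\Lambda=\operatorname{diag}(\lambda)$. The other entries of $T$ are free and may be zero. The problem is to find a point of $\mathcal T(a)\cap\mathcal M(\Lambda)$.

We call $\Gamma$ a *staircase* if

$$i<j<l,\quad i\sim l\quad\Longrightarrow\quad i\sim j,\quad j\sim l. \tag{1}$$

Up to renumbering, these are the unit interval graphs. The vector $a$ is *compatible* if $a_i\ge a_j$ whenever $i<j$ and $i\sim j$. It is *strictly compatible* if these inequalities are strict. For instance, one may take $a$ decreasing and require the first $w$ superdiagonals to vanish.

Let $b_i$ be the number of $l<i$ with $l\sim i$. For index sets with $1\le|I|=|J|\le n-1$, consider the following polynomials in the variables $x_i$, $i\in I$:

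$$s_J:=\frac{\det\,[x_i^{\,j-1}]_{i\in I,\,j\in J}}{\prod_{l<i}(x_i-x_l)},\qquad \Delta_I:=\prod_{l<i,\ l\sim i}(x_i-x_l).$$

Both products run over $l,i\in I$, and $s_J$ is a Schur polynomial. Define

$$N(I,J):=\text{the coefficient of }\prod_{i\in I}x_i^{b_i}\text{ in }s_J\,\Delta_I. \tag{2}$$

Our main result is the following.

THEOREM 1.2. *Let $\Gamma$ be a staircase, let $a$ be compatible, and let $\lambda_1\ge\dots\ge\lambda_n$ have the same sum as $a$. The following are equivalent.*

1. *Some real matrix in $\mathcal T(a)$ has eigenvalues $\lambda$.*
2. *Some complex matrix in $\mathcal T(a)$ has eigenvalues $\lambda$.*
3. *$a(I)\le\lambda(J)$ whenever $N(I,J)\ne0$.*
4. *$a(I)\le\lambda(J)$ whenever $N(I,J)=\pm1$.*

Both hypotheses are forced if linear inequalities are to govern a problem together with its subproblems. For $S\subset\{1,\dots,n\}$, let $\Sigma_S$ be the set of ordered spectra of the $S\times S$ principal submatrices of real matrices in $\mathcal T(a)$.

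THEOREM 1.3. *Let $\Gamma$ be any pattern and let $a$ have distinct entries. The following are equivalent.*

1. *$\Sigma_S$ is convex for every $S$.*
2. *Whenever $i\sim k\sim j$ with $i\ne j$ and $i\not\sim j$, the number $a_k$ lies between $a_i$ and $a_j$.*
3. *After a renumbering, $\Gamma$ is a staircase and $a$ is compatible.*

A solution can be found by descent. Let $P(X)$ be obtained from $X$ by keeping the diagonal entries and those with $i\sim j$, and erasing the others. Put

$$R(X):=P(X)-\operatorname{diag}(a),\qquad F(X):=\tfrac12\|R(X)\|^2,$$

where the norm comes from $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. Consider the flow

$$\dot X=[X,[R(X),X]], \tag{3}$$

which is the flow of [5] when $\Gamma$ has no edges.

THEOREM 1.4. *Let $\Gamma$ be a staircase, $a$ strictly compatible, and $\lambda$ arbitrary. Over either field, every local minimizer of $F$ on $\mathcal M(\Lambda)$ is global. For almost every orthogonal, respectively unitary, matrix $Q$, the solution of (3) starting at $Q\Lambda Q^*$ converges to a global minimizer. In particular, it converges to a point of $\mathcal T(a)\cap\mathcal M(\Lambda)$ if there is one.*

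The closest earlier work concerns a disjoint union of cliques. That case amounts to prescribing the spectra of disjoint diagonal blocks, and it is a form of Horn's problem on sums of Hermitian matrices [15]. There Theorem 1.2 is known through the work of Klyachko [13] and Belkale [2]; see [6] for a survey that includes the real case. The block structure makes $P$ the moment map of a subgroup of the unitary group. Once the cliques overlap there is no such subgroup, and to our knowledge even convexity had not been established in general. Isospectral matrices supported *on* a staircase, as opposed to vanishing there, are studied in connection with the Toda flow; see [1]. Our Lemma 2.1 rests on the algebraic fact that lets the Toda flow preserve a staircase.

Several ideas are borrowed. The least squares formulation and the use of its Hessian follow [5]. Deriving eigenvalue inequalities from an intersection number is the method of [7, 13]. Reading inequalities off the critical points of a squared norm is familiar for moment maps [12, 17].

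The inequalities are derived in Section 2. Theorems 1.2 and 1.4 are proved in Section 3, and Theorem 1.3 in Section 4. Section 5 makes the connection with Catalan functions, and Section 6 contains examples.

## 2. Linear Inequalities.

In this section and the next, $\Gamma$ is a staircase. By (1), the earlier neighbors of a vertex form a clique, and so do its later neighbors. In particular,

$$C_i:=\{i-b_i,\dots,i\}$$

is a clique. We write $e_i$ for the coordinate vectors and $\mathbb C^S$ for the span of the $e_i$ with $i\in S$. The following identity is used throughout.

LEMMA 2.1. *Let $T\in\mathcal T(a)$, and suppose $u_{ij}=0$ unless $i<j$ and $i\sim j$. Then*

$$\langle U,[T,U]\rangle=-\langle U^*,[T,U^*]\rangle=\sum_{i,j}(a_i-a_j)|u_{ij}|^2. \tag{4}$$

*Proof.* The first two expressions both equal $\operatorname{tr}(T(UU^*-U^*U))$. An off-diagonal entry $(UU^*)_{ij}$ can be nonzero only if $i$ and $j$ have a common later neighbor. Then $i\sim j$, so $t_{ji}=0$. The same holds for $U^*U$, with a common earlier neighbor. Hence only the diagonal of $T$ contributes to the trace. □

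Define

$$c(J):=\#\{(p,q)\mid p<q,\ p\notin J,\ q\in J\},$$
$$d(I):=\#\{(l,i)\mid l<i,\ l\sim i,\ l\notin I,\ i\in I\}.$$

We have $\deg s_J=c(J)$ and $\sum_{i\in I}b_i=\deg\Delta_I+d(I)$. Thus $N(I,J)=0$ unless $c(J)=d(I)$.

Fix an orthonormal basis $f_1,\dots,f_n$ of $\mathbb C^n$ and put $V_j=\operatorname{span}(f_1,\dots,f_j)$. A *configuration* for $(I,J)$ consists of $n$ mutually orthogonal lines, spanned by unit vectors

$$v_i\in\mathbb C^{C_i}\quad(i\in I),\qquad u_j\in V_j\quad(j\notin J).$$

If $l<i$ and $l\not\sim i$, then $C_l$ and $C_i$ are disjoint. So the equations to be satisfied are

$$v_l^*v_i=0\ \ (l<i,\ l\sim i),\qquad u_p^*u_j=0\ \ (p<j),\qquad u_j^*v_i=0. \tag{5}$$

LEMMA 2.2. *Suppose $c(J)=d(I)$. If $N(I,J)\ne0$, then a configuration exists. If there is exactly one configuration, and the linearization of (5) at it is injective, then $N(I,J)=\pm1$.*

*Proof.* The lines range over a product of complex projective spaces. Let $x_i$ and $y_j$ be the hyperplane classes of the factors. The expression $v_l^*v_i$ is antilinear in $v_l$ and linear in $v_i$. It is therefore a smooth section of a complex line bundle with first Chern class $x_i-x_l$. The other equations are similar, so (5) describes the zeros of a section of a sum of line bundles.

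With $k=|I|$, this sum has rank $\deg\Delta_I+\binom{n-k}2+k(n-k)$. The complex dimension of the base is

$$\sum_{i\in I}b_i+\sum_{j\notin J}(j-1)=\deg\Delta_I+d(I)+\binom{n-k}2+k(n-k)-c(J),$$

which is the same number. The Euler number of the bundle is the coefficient of $\prod x_i^{b_i}\prod y_j^{j-1}$ in

$$\Delta_I\cdot\prod_{p<j}(y_j-y_p)\prod_{i,j}(x_i-y_j). \tag{6}$$

Up to sign, the last two products form the Vandermonde determinant of all $n$ variables divided by that of the $x_i$. By Laplace expansion, their coefficient of $\prod_{j\notin J}y_j^{j-1}$ is $\pm s_J$. The Euler number is thus $\pm N(I,J)$.

The Euler number is zero if some section has no zero, and it is $\pm1$ if some section has a single, nondegenerate zero [4, §11]. □

THEOREM 2.3. *If $a$ is compatible and $T\in\mathcal T(a)$ has eigenvalues $\tau$, then $a(I)\le\tau(J)$ whenever $N(I,J)\ne0$.*

*Proof.* Take $f_j$ to be an eigenvector for $\tau_j$, and choose a configuration. The restriction of $T$ to the clique $C_i$ is diagonal with smallest entry $a_i$, so $v_i^*Tv_i\ge a_i$. Also $u_j^*Tu_j\ge\tau_j$. Therefore

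$$\operatorname{tr}T=\sum_{i\in I}v_i^*Tv_i+\sum_{j\notin J}u_j^*Tu_j\ \ge\ a(I)+\operatorname{tr}T-\tau(J), \tag{7}$$

as required. □

The next theorem recognizes a pair $(I,J)$ in our list from a single matrix that attains equality.

THEOREM 2.4. *Let $a$ be strictly compatible. Let $T\in\mathcal T(a)$ have orthonormal eigenvectors $f_j$ with eigenvalues $\tau_1\ge\dots\ge\tau_n$. If the vectors $f_j$, $j\in J$, span $\mathbb C^I$ and $c(J)=d(I)$, then $N(I,J)=\pm1$.*

*Proof.* Since $a(I)=\tau(J)$, every configuration gives equality in (7). Strict compatibility then forces $v_i=e_i$ up to a scalar. Hence $u_j$ lies in the span of the $f_p$ with $p\le j$ and $p\notin J$. By orthogonality and induction, $u_j=f_j$ up to a scalar. So there is exactly one configuration.

A tangent vector at this point is given by

$$\dot v_i\in\operatorname{span}(e_l\mid l<i,\ l\sim i),\qquad \dot u_j\in V_{j-1}.$$

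Define $K$ by $Ke_i=\dot v_i$ for $i\in I$ and $Kf_j=\dot u_j$ for $j\notin J$. Suppose the linearized equations hold. Then $K^*=-K$. The diagonal blocks of $K$ on $\mathbb C^I$ and on its orthogonal complement are strictly triangular in these bases, so they vanish. Thus $K=U-U^*$, where $U$ is the block mapping $\mathbb C^I$ into its complement.

The matrix $U$ satisfies the hypothesis of Lemma 2.1. On the other hand, $f_p^*Uf_q$ can be nonzero only for $p\notin J$ and $q\in J$. It then equals $-\dot u_p^*f_q$, which vanishes unless $q<p$. Consequently

$$\langle U,[T,U]\rangle=\sum_{p,q}(\tau_p-\tau_q)|f_p^*Uf_q|^2\le0.$$

By (4) and strict compatibility, $U=0$. Hence $K=0$, and Lemma 2.2 applies. □

## 3. Gradient Flow.

We now minimize $F$ on $\mathcal M(\Lambda)$, over either field. In Theorems 3.1–3.3, $a$ is strictly compatible and $\lambda$ is arbitrary. Given $X\in\mathcal M(\Lambda)$, write $R=R(X)$ and $T=X-R$. Then $T$ is the orthogonal projection of $X$ onto $\mathcal T(a)$.

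For $K^*=-K$, the derivatives of $F(e^{tK}Xe^{-tK})$ at $t=0$ are

$$F'=\langle[R,X],K\rangle,\qquad F''=\|P[K,X]\|^2-\langle[K,R],[K,X]\rangle. \tag{8}$$

So $X$ is stationary exactly when $[R,X]=0$. Steepest descent on the group is $\dot Q=[X,R]Q$, which gives (3) for $X=Q\Lambda Q^*$. We call a stationary point *second order stationary* if $F''\ge0$ for all $K$.

THEOREM 3.1. *At a stationary point, $R$ is diagonal.*

*Proof.* Write $R=D+U+U^*$ with $D$ diagonal and $U$ as in Lemma 2.1. Since $[T,R]=[X,R]=0$,

$$0=\langle U,[T,D]\rangle+\langle U,[T,U]\rangle+\langle U,[T,U^*]\rangle.$$

The first term vanishes because $[T,D]$ is zero in the positions $i\sim j$. The last vanishes by cyclicity of the trace. Now (4) gives $U=0$. □

Write $R=\operatorname{diag}(r)$ at a stationary point. Since $X$ and $T$ commute with $R$, they are block diagonal with respect to the level sets of $r$.

THEOREM 3.2. *Let $X$ be second order stationary. Let $B$ and $B'$ be level sets of $r$, where the value on $B$ exceeds that on $B'$ by $\delta>0$. Consider the $|B||B'|$ differences $\sigma-\sigma'$, with $\sigma$ an eigenvalue of the block $T_B$ and $\sigma'$ an eigenvalue of $T_{B'}$. None of them lies in $(-\delta,0]$, and the number of positive ones is*

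$$h:=\#\{(l,i)\in B\times B'\mid l<i,\ l\sim i\}.$$

*Proof.* Let $\mathcal W$ be the space of $n\times n$ matrices supported on $B\times B'$. The operator $LW:=[T,W]$ is self-adjoint on $\mathcal W$, and its eigenvalues are the differences in question. We have $[R,W]=\delta W$ and $[X,W]=(L+\delta)W$. Taking $K=W-W^*$ in (8) gives

$$\|P(L+\delta)W\|^2-\delta\langle W,(L+\delta)W\rangle\ge0\qquad(W\in\mathcal W). \tag{9}$$

If $LW=\eta W$, the left side is at most $\eta(\eta+\delta)\|W\|^2$. This excludes eigenvalues in $(-\delta,0)$.

Next we find the inertia of the form $q(W)=\langle W,LW\rangle$. Split $\mathcal K:=P\mathcal W$ into its upper triangular part $\mathcal K_+$, of dimension $h$, and its lower triangular part $\mathcal K_-$. By Lemma 2.1, $q$ is positive definite on $\mathcal K_+$ and negative definite on $\mathcal K_-$. So its restriction to $\mathcal K$ is nondegenerate, with exactly $h$ positive squares.

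It follows that $\mathcal W=\mathcal K\oplus\mathcal K'$, where $\mathcal K'=\{W\in\mathcal W\mid PLW=0\}$ is the $q$-orthogonal complement of $\mathcal K$. A nonzero $W\in\mathcal K'$ does not lie in $\mathcal K$, so (9) yields

$$q(W)\le\delta\,(\|PW\|^2-\|W\|^2)<0.$$

By the law of inertia, $L$ is nonsingular and has exactly $h$ positive eigenvalues. □

Let $\mathcal P$ be the polyhedron of all $\nu\in\mathbb R^n$ that have the same sum as $a$ and satisfy $a(I)\le\nu(J)$ whenever $N(I,J)=\pm1$.

THEOREM 3.3. *Let $X$ be second order stationary and let $\tau$ be the spectrum of $T$. Then $\|R\|=\|\lambda-\tau\|$, and*

$$\langle\lambda-\tau,\ \nu-\tau\rangle\le0\qquad\text{for all }\nu\in\mathcal P. \tag{10}$$

*Proof.* Choose orthonormal eigenvectors $f_j$ of $T$, each supported in one level set of $r$, with $\tau_1\ge\dots\ge\tau_n$. Let $\rho_j$ be the value of $r$ on that level set. Then $Xf_j=(\tau_j+\rho_j)f_j$.

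We claim that $\tau_p+\rho_p\ge\tau_q+\rho_q$ for $p<q$. This is clear if $\rho_p\ge\rho_q$. Otherwise apply Theorem 3.2 with $\delta=\rho_q-\rho_p$: the difference $\tau_q-\tau_p$ is nonpositive, so it is at most $-\delta$. This proves the claim. Hence $\lambda=\tau+\rho$ and $\|\lambda-\tau\|=\|R\|$.

For $\min r<\theta<\max r$, put

$$I_\theta=\{i\mid r_i<\theta\},\qquad J_\theta=\{j\mid\rho_j<\theta\}.$$

The vectors $f_j$, $j\in J_\theta$, span $\mathbb C^{I_\theta}$. If $p\notin J_\theta$ and $q\in J_\theta$, then $\tau_p\ne\tau_q$ by Theorem 3.2, so $p<q$ exactly when $\tau_p>\tau_q$. Adding the counts of Theorem 3.2 over all level sets $B$ outside $I_\theta$ and $B'$ inside $I_\theta$, we obtain $c(J_\theta)=d(I_\theta)$.

Theorem 2.4 now gives $N(I_\theta,J_\theta)=\pm1$. Every $\nu\in\mathcal P$ therefore satisfies $\nu(J_\theta)\ge a(I_\theta)=\tau(J_\theta)$. Since $\nu$ and $\tau$ have the same sum,

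$$\sum_j\rho_j(\nu_j-\tau_j)=-\int_{\min r}^{\max r}\big(\nu(J_\theta)-\tau(J_\theta)\big)\,d\theta\le0.\qquad\square$$

*Proof of Theorem 1.2.* The implications $1\Rightarrow2$ and $3\Rightarrow4$ are trivial, and $2\Rightarrow3$ is Theorem 2.3.

Assume statement 4, first with $a$ strictly compatible. Let $X$ minimize $F$ on the real manifold $\mathcal M(\Lambda)$, which is compact. Taking $\nu=\lambda$ in (10) gives $\lambda=\tau$. Hence $R=0$, and $X$ is a real solution.

If $a$ is only compatible, let $g=(n,n-1,\dots,1)$. Theorem 2.3 applied to $\operatorname{diag}(g)$ shows that $g(I)\le g(J)$ whenever $N(I,J)\neq 0$. Thus $(a+\varepsilon g,\lambda+\varepsilon g)$ satisfies statement 4 for $\varepsilon>0$, and $a+\varepsilon g$ is strictly compatible. The corresponding real solutions stay bounded as $\varepsilon\to0$, and any limit point is a solution for $(a,\lambda)$. □

*Proof of Theorem 1.4.* Let $X$ be second order stationary and let $X'\in\mathcal M(\Lambda)$. The spectrum $\nu$ of $X'-R(X')$ lies in $\mathcal P$ by Theorem 2.3. The Wielandt-Hoffman inequality [8] and (10) give

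$$\|R(X')\|\ge\|\lambda-\nu\|\ge\|\lambda-\tau\|=\|R(X)\|.$$

So $X$ is a global minimizer. Every other stationary point has a direction with $F''<0$.

The equation $\dot Q=[X,R]Q$ is a real analytic gradient flow on a compact manifold, so each trajectory converges to a stationary point [16]. Its time-one map is a diffeomorphism. At a stationary point that is not a global minimizer, the derivative of this map has an eigenvalue larger than one. For a diffeomorphism, the initial points whose orbits converge to fixed points of this kind form a null set, by the center-stable manifold theorem [14]. □

## 4. Other Patterns.

We now show that the staircase and the ordering of the diagonal are both dictated by convexity.

*Proof of Theorem 1.3.* $1\Rightarrow2$. Let $S=\{i,j,k\}$ be as in statement 2, with $a_i>a_j$. Only the entry $(i,j)$ is free. Hence $\Sigma_S$ consists of the decreasing rearrangements of

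$$(a_k,\ a_i+t,\ a_j-t),\qquad t\ge0.$$

If $a_k>a_i$, this path changes direction from $(0,1,-1)$ to $(1,0,-1)$ at $t=a_k-a_i$, so it is not convex. The case $a_k<a_j$ is symmetric.

$2\Rightarrow3$. Number the connected components one after another, each in order of decreasing $a$. Then $a$ is compatible. A shortest path has no chords, so $a$ is monotone along it. Consecutive vertices of a component are therefore adjacent.

Suppose $i\sim l$ with $l>i+1$. Both $i$ and $l-1$ are neighbors of $l$, and $a_l$ is not between $a_i$ and $a_{l-1}$. Hence $i\sim l-1$. In the same way, $i+1\sim l$. Repeating these steps gives (1).

$3\Rightarrow1$. The pattern induced on $S$ is again a staircase with a compatible diagonal. By Theorem 1.2, $\Sigma_S$ is a polyhedron. □

The tridiagonal pattern with $n\ge5$ contains the chordless cycle $1\sim4\sim2\sim5\sim1$. For any diagonal with distinct entries, statement 2 fails at the largest entry on this cycle. Large Jacobi matrices are thus outside the scope of Theorem 1.2.

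## 5. Catalan Functions.

Majorization decides which Kostka numbers are nonzero, and Klyachko's inequalities are tied in a similar way to Littlewood-Richardson coefficients [6]. We now identify the coefficients that belong to a general staircase. Nothing in the previous sections depends on this one.

Put $\psi(j)=j-1-b_j$, which is nondecreasing by (1). The free positions above the diagonal form the *root ideal* $\Psi=\{(i,j)\mid i\le\psi(j)\}$, and every root ideal arises in this way. For a partition $a$ with at most $n$ parts, the Catalan function is

$$H(\Psi;a)=\prod_{(i,j)\in\Psi}(1-t\,\mathsf R_{ij})^{-1}s_a.$$

Here $s_a$ is a Schur function and $\mathsf R_{ij}$ adds $e_i-e_j$ to its index. These functions, introduced by Chen and Haiman and by Panyushev, include the $k$-Schur functions [3].

THEOREM 5.1. *Let $\Gamma$ be a staircase, and let $a$ and $\lambda$ be partitions of the same integer, each with at most $n$ parts. Some real matrix in $\mathcal T(a)$ has eigenvalues $\lambda$ if and only if $s_{m\lambda}$ occurs in $H(\Psi;ma)$ for some integer $m\ge1$.*

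*Proof.* Let $\mathfrak n$ be the space of complex matrices supported on $\Psi$, and let $\mathsf B$ be the group of invertible upper triangular matrices. The function $H(\Psi;a)$ records the Euler characteristic of the line bundle of weight $a$ on $GL_n\times_{\mathsf B}\mathfrak n$ [3, Theorem 3.1]. Its higher cohomology vanishes for partitions $a$, by a theorem of Kato [10, Theorem A(3)]. Taking lowest weight vectors in the space of sections, we see that $s_\lambda$ occurs in $H(\Psi;a)$ exactly when some nonzero regular function $\Phi$ on $\mathfrak n\times GL_n$ satisfies

$$\Phi(g^{-1}Yg,\ hZg)=\prod_i g_{ii}^{a_i}\prod_j h_{jj}^{\lambda_j}\ \Phi(Y,Z) \tag{11}$$

for all invertible upper triangular $g$ and lower triangular $h$.

Let $z_j$ be the rows of $Z$. Put $E_i=\operatorname{span}(e_1,\dots,e_i)$ and $V_j=\operatorname{span}(z_1^*,\dots,z_j^*)$. For a subspace $W\subset\mathbb C^n$, let $I_W$ be the set of $i$ at which $\dim(W\cap E_i)$ increases. Let $J_W$ be the set of $j$ at which the rank of $(z_1,\dots,z_j)$ on $W$ increases. Thus $j\notin J_W$ exactly when $\dim(W^\perp\cap V_j)$ increases. Call $(Y,Z)$ *semistable* if $a(I_W)\le\lambda(J_W)$ for every $Y$-invariant $W$. We show that each side of the theorem is equivalent to the existence of a semistable pair.

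*A solution gives a semistable pair.* Write the solution as $T=\operatorname{diag}(a)+Y+Y^*$ with $Y\in\mathfrak n$, and let the $z_j^*$ be its ordered orthonormal eigenvectors. Let $\Pi$ be the orthogonal projection onto a $Y$-invariant subspace $W$. Since $Y$ is nilpotent, $\operatorname{tr}(\Pi Y)=0$. Computing traces in orthonormal bases of $W$ and $W^\perp$ adapted to the flags $(E_i)$ and $(V_j)$, we get

$$a(I_W)\le\operatorname{tr}(\Pi\operatorname{diag}(a))=\operatorname{tr}(\Pi T)\le\lambda(J_W).$$

*A semistable pair gives a solution.* Let $N(I,J)\ne0$. In the proof of Lemma 2.2, let $v_i$ range over $E_i$ instead of $\mathbb C^{C_i}$. Keep the equations (5), and add

$$Yv_i+\Pi_i(v_i-Yv_i)=0\qquad(i\in I), \tag{12}$$

where $\Pi_i$ is the sum of the orthogonal projections onto the lines $\mathbb Cv_l$ with $l\in I$, $l\le\psi(i)$. The left side of (12) is linear in $v_i$ and lies in $E_{\psi(i)}$. The Euler class (6) is therefore multiplied by $\prod x_i^{\psi(i)}$. Since $i-1-\psi(i)=b_i$, the Euler number is still $\pm N(I,J)$, and the equations have a solution.

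Suppose inductively that the $v_l$ with $l<i$ are orthogonal. Then $\Pi_i$ is an orthogonal projection, and (12) says that $\Pi_iv_i=0$ and $Yv_i=\Pi_iYv_i$. Together with (5), this shows that all the $v_i$ are orthogonal, that their span $W$ is $Y$-invariant, and that the $u_j$ span $W^\perp$. Since $v_i\in E_i$, $u_j\in V_j$, and $a,\lambda$ are decreasing,

$$a(I)\le a(I_W)\le\lambda(J_W)\le\lambda(J).$$

Theorem 1.2 supplies a real solution.

The remaining two steps are the usual Hilbert-Mumford argument.

*A function $\Phi$ for $(ma,m\lambda)$ gives a semistable pair.* Let $\Phi(Y,Z)\ne0$ and let $W$ be $Y$-invariant. Using (11), we may assume that $W=\mathbb C^{I_W}$ and that $z_j$ vanishes on $W$ for $j\notin J_W$. Let $g$ be diagonal with entries $t$ on $I_W$, and let $h$ be diagonal with entries $t^{-1}$ on $J_W$, the other diagonal entries being $1$. As $t\to\infty$, the pair $(g^{-1}Yg,hZg)$ converges in $\mathfrak n\times GL_n$. So $t^{m(a(I_W)-\lambda(J_W))}$ stays bounded, and $a(I_W)\le\lambda(J_W)$.

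*A semistable pair gives a function $\Phi$.* With $a_{n+1}=\lambda_{n+1}=0$, form the tensor

$$w=\bigotimes_k(e_1\wedge\dots\wedge e_k)^{\otimes(a_k-a_{k+1})}\otimes\bigotimes_k(z_1\wedge\dots\wedge z_k)^{\otimes(\lambda_k-\lambda_{k+1})}.$$

It lies in a representation $\mathcal V$ of $GL_n$ on which scalars act trivially. Suppose that the closure of the orbit of $(Y,w)$ in $\mathbb C^{n\times n}\oplus\mathcal V$ meets the closed invariant set $\mathbb C^{n\times n}\oplus0$. By [11, Theorem 1.4], a point of this set is then the limit of $\gamma(t)(Y,w)$ as $t\to0$, for some one-parameter subgroup $\gamma$.

We may assume that the weights of $\gamma$ on $\mathbb C^n$ are nonnegative. Let $W_s$ be the sum of its weight spaces of weight at least $s$. Because $\gamma Y\gamma^{-1}$ converges, each $W_s$ is $Y$-invariant. The order at $t=0$ of $\gamma(t)(e_1\wedge\dots\wedge e_k)$ is $\sum_{s\ge1}\dim(W_s\cap E_k)$. That of $\gamma(t)(z_1\wedge\dots\wedge z_k)$ is $-\sum_{s\ge1}\operatorname{rank}\big((z_1,\dots,z_k)|_{W_s}\big)$. Hence $\gamma(t)w$ has order

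$$\sum_{s\ge1}\big(a(I_{W_s})-\lambda(J_{W_s})\big)\le0$$

and cannot tend to zero, a contradiction.

Disjoint closed invariant sets are separated by an invariant polynomial. So some invariant polynomial, homogeneous of a degree $m\ge1$ in the variable from $\mathcal V$, is nonzero at $(Y,w)$. As a function of $(Y,Z)$, it satisfies (11) for $(ma,m\lambda)$. □

## 6. Examples.

EXAMPLE 1. If $\Gamma$ has no edges, then $N(I,J)\ne0$ exactly for $J=\{1,\dots,|I|\}$, and we recover Theorem 1.1. If $\Gamma$ is a disjoint union of cliques, then $\Delta_I$ is a product of Vandermonde determinants. In that case (2) is a multiple Littlewood-Richardson coefficient, and we recover the known inequalities for diagonal blocks.

EXAMPLE 2. It is noted in [5] that no symmetric tridiagonal matrix has diagonal $(1,2,3)$ and eigenvalues $(15,-4,-5)$. Renumber so that $a=(3,1,2)$ and the only edge is $1\sim2$. Then $N(\{2\},\{2\})=1$. The inequality that fails is $\lambda_2\ge a_2=1$.

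EXAMPLE 3. Let $a$ be decreasing, and require $t_{i,i+1}=0$ for all $i$. We claim that a solution exists if and only if the conditions of Theorem 1.1 hold and

$$\sum_{i=1}^{u}a_i+\sum_{s=1}^{m}a_{u+2s}\ \le\ \min\Big\{\sum_{j=1}^{u+m-1}\lambda_j+\lambda_{u+2m},\ \ \sum_{j=1}^{u+m+1}\lambda_j-\lambda_{u+1}\Big\} \tag{13}$$

for all $u\ge0$ and $m\ge1$ with $u+2m\le n$.

Here $b_1=0$ and all other $b_i$ equal $1$. Split $I$ into maximal runs of consecutive integers. Then $m=d(I)$ counts the runs that do not contain $1$. Suppose $c(J)=m$. Only squarefree monomials of $s_J$ contribute to (2). Each has coefficient $f$, the number of standard tableaux of the shape of $s_J$.

A run containing $1$ contributes the factor $1$. Any other run, of length $p$, takes one variable from $s_J$ and contributes $\sum_{s=1}^p(-1)^{s-1}$. Thus $N(I,J)=f$ if these $m$ runs all have odd length, and $N(I,J)=0$ otherwise.

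Now $f=1$ exactly for a single row or column. These give the two sets $J$ in (13), while $m=0$ gives majorization. For fixed $m$ and $|I|=u+m$, the componentwise smallest $I$ is $\{1,\dots,u\}\cup\{u+2,u+4,\dots,u+2m\}$. Its inequality implies the others, which proves the claim.

EXAMPLE 4. For $n=4$, the matrices of Example 3 become tridiagonal in the order $3,1,4,2$. So for decreasing $a$, a real symmetric tridiagonal matrix with diagonal $(a_3,a_1,a_4,a_2)$ and eigenvalues $\lambda$ exists exactly when the conditions of Theorem 1.1 hold and

$$\lambda_2\ge a_2,\quad\lambda_3\le a_3,\quad\lambda_1+\lambda_3\ge a_1+a_3,\quad\min(\lambda_1+\lambda_4,\ \lambda_2+\lambda_3)\ge a_2+a_4.$$

For $a=(3,3,2,1)$, the partitions satisfying these conditions are $54$, $531$, $441$, $432$, $4311$ and $3321$. The associated Catalan function is the $4$-Schur function computed in [3, Example 2.14],

$$s^{(4)}_{3321}=t^3s_{54}+t^2(s_{531}+s_{441})+t(s_{432}+s_{4311})+s_{3321}.$$

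The same six partitions appear.

## 7. Conclusion.

The Schur-Horn theorem extends to every staircase of zeros with a compatible diagonal. Real and complex solvability agree, and both are decided by the inequalities attached to (2). For distinct diagonal entries, no other data have convex sets of spectra in all principal subproblems. For a strictly compatible diagonal, the flow (3) finds a solution from almost every starting point whenever one exists. We have not determined a minimal list of inequalities or a rate of convergence for the flow.

## REFERENCES

[1] A. Ayzenberg and V. Buchstaber, Manifolds of isospectral matrices and Hessenberg varieties, arXiv:1803.01132.

[2] P. Belkale, Local systems on $\mathbb P^1-S$ for $S$ a finite set, Compositio Math., 129(2001), 67-86.

[3] J. Blasiak, J. Morse, A. Pun and D. Summers, Catalan functions and $k$-Schur positivity, J. Amer. Math. Soc., 32(2019), 921-963; arXiv:1804.03701.

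[4] R. Bott and L. W. Tu, Differential Forms in Algebraic Topology, Springer-Verlag, New York, 1982.

[5] M. T. Chu, Constructing a Hermitian matrix from its diagonal entries and eigenvalues, SIAM J. Matrix Anal. Appl., 16(1995), 207-217.

[6] W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc., 37(2000), 209-249.

[7] U. Helmke and J. Rosenthal, Eigenvalue inequalities and Schubert calculus, Math. Nachr., 171(1995), 207-225.

[8] A. J. Hoffman and H. W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J., 20(1953), 37-39.

[9] A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, Amer. J. Math., 76(1954), 620-630.

[10] S. Kato, A geometric realization of Catalan functions, arXiv:2301.00862, version of December 2026.

[11] G. R. Kempf, Instability in invariant theory, Ann. of Math., 108(1978), 299-316.

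[12] F. C. Kirwan, Cohomology of Quotients in Symplectic and Algebraic Geometry, Princeton University Press, Princeton, 1984.

[13] A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, Selecta Math., 4(1998), 419-445.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, Math. Programming, 176(2019), 311-337.

[15] C.-K. Li and Y.-T. Poon, Principal submatrices of a Hermitian matrix, Linear and Multilinear Algebra, 51(2003), 199-208.

[16] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982-1983, Università di Bologna, 1984, 115-117.

[17] M. Vergne and M. Walter, Inequalities for moment cones of finite-dimensional representations, arXiv:1410.8144.
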